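# Pseudoconvex sums of generalized ratios and Minkowski summands of the polar polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sum of a smooth function and of any number of ratios $N_i/D_i^{p_i}$. Here $p_i>0$, the functions $N_i$ and $D_i$ are affine, and the $D_i$ define the facets of a polytope $P\subset\mathbb R^n$, one for each facet. For $n\ge4$ and nondegenerate numerator gradients, we determine exactly when the constant terms of the numerators can be chosen so that the sum is pseudoconvex on the interior of $P$. All exponents must be at most one, and any two adjacent ratios must pass a rank and sign test. The admissible gradients are described by the Minkowski summands of the polar polytope $P^\circ$. In this setting, therefore, the rank condition known for one ratio extends to many ratios if and only if $P^\circ$ is indecomposable. For $n\ge3$, decomposability of $P^\circ$ is also equivalent to the existence of pseudoconvex sums of linear ratios, with these denominators and positive numerators, which no Charnes–Cooper transformation makes convex.

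**JEL classification:** C61

**AMS classification:** 90C32, 26B25, 52B11

**Keywords:** Pseudoconvexity, Generalized fractional programming, Sum of ratios, Minkowski decomposition

## I. Introduction

Objectives which add up several rates, costs or returns lead to sums of ratios. When such a sum is pseudoconvex on the whole region where its denominators are positive, local minima are global on every convex feasible set in that region. Addition, however, does not preserve pseudoconvexity, and minimizing a linear function plus one linear ratio is already NP-hard [11].

The known characterizations concern few ratios. A linear function plus a linear ratio is studied in [5, 14], and two linear ratios in [4]. Carosi and Martein [6] treat $a^Tx+(c^Tx+c_0)/(d^Tx+d_0)^p$ on the nonnegative orthant. Their analysis starts from the necessary condition $\operatorname{rank}[a,c,d]\le2$: modulo $d$, the vectors $a$ and $c$ are multiples of one vector. The theory of Debreu and Koopmans [8] (see also [10]) allows any number of summands, but they must depend on disjoint groups of variables. For wider classes of functions, recognizing convexity or pseudoconvexity is NP-hard [1, 17]. We know of no published characterization for an arbitrary number of ratios with different denominators.

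We ask what becomes of the rank condition of [6] when there are many ratios, each with its own exponent, whose denominators define the facets of a polytope $P$. Our main result, Theorem 13, concerns dimension $n\ge4$ and nondegenerate numerator gradients. It shows that a rank and sign condition on pairs of adjacent ratios, together with the bounds $p_i\le1$, is necessary for pseudoconvexity. It also shows that these conditions are sufficient once the constant terms are suitably chosen. The solutions of the pairwise conditions come from the Minkowski summands of $P^\circ$. Thus the geometry of the domain decides whether the numerators must share one direction (Theorem 16). On a cross-polytope they can be as far from doing so as the dimension permits (Example 17).

We also consider prescribed positive numerators and exponents at most one. We characterize the sums which can be made pseudoconvex by adding a smooth function, provided that $P$ is simple, or $n\le3$, or all the ratios are linear (Theorem 7).

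The main tool is an interval of multipliers attached to each ratio. A rescaling shows that the intervals of adjacent ratios must meet along their common face. Conversely, Helly's theorem on the line turns pairwise conditions into one multiplier for all the ratios, uniformly up to the boundary of $P$.

## II. Statement of the problem and preliminaries

Let $n\ge2$, $D_i(x)=d_i^Tx+d_{i0}$, $N_i(x)=c_i^Tx+c_{i0}$ and $p_i>0$, for $i=1,\dots,m$. We assume throughout that
$$P=\{x\in\mathbb R^n: D_i(x)\ge0,\ i=1,\dots,m\}$$
is bounded and has nonempty interior, and that the sets $F_i=\{x\in P:D_i(x)=0\}$ are its $m$ distinct facets. On $\operatorname{int}P$ we consider
$$f(x)=g(x)+R(x),\qquad R(x)=\sum_{i=1}^m\frac{N_i(x)}{D_i(x)^{p_i}}.\tag{1}$$
The function $g$ is *smooth*, by which we mean of class $C^2$ on a neighbourhood of $P$. It may contain a linear term, and any further ratios whose denominators are positive on all of $P$.

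After a translation, $0\in\operatorname{int}P$. The polar polytope is $P^\circ=\{y:y^Tx\le1\ \forall x\in P\}$. We use the following standard facts [9].

- A vector $w$ is parallel to a nonempty face $G$ if and only if $d_j^Tw=0$ for all $j$ with $F_j\supseteq G$.
- A face of dimension $n-2$ lies in exactly two facets, whose normals are independent. These facets, and the corresponding ratios, are called *adjacent*.
- The facets, the adjacent pairs and the $(n-3)$-dimensional faces of $P$ correspond to the vertices, the edges and the two-dimensional faces of $P^\circ$.
- Any two facets containing a face $G$ are joined by a chain of adjacent facets containing $G$.

**Definition 1** *A differentiable function $f$ on an open convex set is pseudoconvex if $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$. A function is quasiconvex if its sublevel sets are convex.*

Pseudoconvex functions are quasiconvex. A differentiable convex function divided by a positive affine one is pseudoconvex. Given a point $x$ and a direction $w$, we write $f'=\nabla f(x)^Tw$ and $f''=w^T\nabla^2f(x)w$. The next criteria are classical [2, 3].

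**Theorem 2** *Let $f$ be of class $C^2$ on an open convex set.*

*i) If $f$ is quasiconvex, then $f'=0$ implies $f''\ge0$.*

*ii) If $f''>0$ whenever $f'=0$ and $w\ne0$, then $f$ is pseudoconvex.*

Wherever the expressions are defined, set
$$r_i=\frac{N_i(x)}{D_i(x)^{p_i}},\qquad u_i=\frac{d_i^Tw}{D_i(x)},\qquad \nu_i=\nu_i(x,w)=\frac{c_i^Tw}{N_i(x)}.$$
Differentiation gives
$$R'=\sum_i r_i(\nu_i-p_iu_i),\qquad R''=\sum_i r_i\big(p_i(p_i+1)u_i^2-2p_iu_i\nu_i\big).\tag{2}$$
Completing the squares, we obtain for every real number $\omega$
$$R''+2\omega R'=\sum_i r_i\left[p_i(p_i+1)\Big(u_i-\frac{\nu_i+\omega}{p_i+1}\Big)^2+\frac{\phi_i(\omega)}{p_i+1}\right],\tag{3}$$
where $\phi_i(\omega)=2\omega\nu_i-p_i(\omega^2+\nu_i^2)$.

For $p_i\le1$, put
$$\rho_i=\frac{1+\sqrt{1-p_i^2}}{p_i}\ge1.$$
The set where $\phi_i\ge0$ is the closed interval $I_i=I_i(x,w)$ with endpoints $\nu_i/\rho_i$ and $\rho_i\nu_i$. Consequently
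$$I_i\cap I_j\ne\emptyset\iff \nu_i=\nu_j=0,\ \text{ or }\ \nu_i\neq 0\ \text{ and }\ \frac1{\rho_i\rho_j}\le\frac{\nu_j}{\nu_i}\le\rho_i\rho_j.\tag{4}$$

**Definition 3** *Let $p_i,p_j\le1$. The ratios $i$ and $j$ match if there is $\kappa>0$ such that, on $F_i\cap F_j$, the function $N_i-\kappa N_j$ is constant and*
$$N_i\le\rho_i\rho_j\,\kappa N_j,\qquad \kappa N_j\le\rho_i\rho_j\,N_i.$$

For $p_i=p_j=1$, this means that $N_i=\kappa N_j$ on $F_i\cap F_j$. Ratios with positive numerators always match when $F_i\cap F_j$ is empty or a point.

Suppose that two ratios with positive numerators match, and let $w$ be parallel to $G=F_i\cap F_j$. Then $c_i^Tw=\kappa c_j^Tw$, and (4) gives
$$I_i(z,w)\cap I_j(z,w)\neq\emptyset\qquad\forall z\in G.\tag{5}$$

## III. Case of two adjacent ratios

The following necessary conditions do not depend on $g$ or on the remaining ratios.

**Theorem 4** *Let $f$ be quasiconvex on $\operatorname{int}P$, and let $F_i$ and $F_j$ be adjacent. Assume that neither $N_i$ nor $N_j$ vanishes identically on $G=F_i\cap F_j$. Then:*

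*i) $N_i$ and $N_j$ are positive on the relative interior $\operatorname{ri}G$;*

*ii) if $p_i>1$, then $N_i$ is constant on $G$;*

*iii) if $p_i,p_j\le1$, then the two ratios match.*

*Proof* Choose $e_i,e_j$ with $d_i^Te_i=d_j^Te_j=1$ and $d_i^Te_j=d_j^Te_i=0$. Let $z\in\operatorname{ri}G$ and $s,t>0$. All the other denominators are positive at $z$. Hence $z+\varepsilon^{1/p_i}se_i+\varepsilon^{1/p_j}te_j\in\operatorname{int}P$ for small $\varepsilon>0$, and
$$\lim_{\varepsilon\downarrow0}\ \varepsilon f\big(z+\varepsilon^{1/p_i}se_i+\varepsilon^{1/p_j}te_j\big)=\frac{N_i(z)}{s^{p_i}}+\frac{N_j(z)}{t^{p_j}}=:\Phi(z,s,t).$$
Affine substitutions and pointwise limits preserve quasiconvexity. So $\Phi$ is quasiconvex on $\operatorname{ri}G\times(0,\infty)^2$.

Fix $z\in\operatorname{ri}G$ with $N_i(z)N_j(z)\ne0$, and a vector $w$ parallel to $G$. The derivatives of $\Phi$ along $(w,su_i,tu_j)$ are given by (2), with two terms. The numbers $u_i,u_j$ are arbitrary. By varying $s$ and $t$, we can also give $|r_i|$ and $|r_j|$ arbitrary positive values.

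i) Take $w=0$, $u_i=1/(p_ir_i)$ and $u_j=-1/(p_jr_j)$. Then $\Phi'=0$, so Theorem 2 yields
$$\frac{p_i+1}{p_ir_i}+\frac{p_j+1}{p_jr_j}\ge0.$$
Letting $|r_i|\to0$ shows that $N_i(z)>0$, and likewise $N_j(z)>0$. Such points $z$ are dense in $G$. The two affine functions are therefore nonnegative on $G$, and hence positive on $\operatorname{ri}G$.

ii) Now let $w$ be any vector parallel to $G$, and put $y_k=\nu_k-p_ku_k$ for $k=i,j$. Then $\Phi'=r_iy_i+r_jy_j$ and $\Phi''=r_iQ_i(y_i)+r_jQ_j(y_j)$, where
$$Q_k(y)=\frac{(1-p_k)\nu_k^2-2\nu_ky+(1+p_k)y^2}{p_k}.$$
Given $y_i>0>y_j$, choose $r_i=1/y_i$ and $r_j=-1/y_j$. Then $\Phi'=0$, so
$$\frac{Q_i(y_i)}{y_i}\ge\frac{Q_j(y_j)}{y_j}\qquad\text{whenever } y_i>0>y_j.\tag{6}$$
If $p_i>1$ and $\nu_i\ne0$, the left side tends to $-\infty$ as $y_i\downarrow0$. Thus $p_i>1$ forces $c_i^Tw=0$.

iii) For $p_k\le1$, the inequality between the arithmetic and geometric means gives
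$$\inf_{y>0}\frac{Q_k(y)}y=\frac2{p_k}\Big(\sqrt{1-p_k^2}\,|\nu_k|-\nu_k\Big)=-2\min I_k,\qquad \sup_{y<0}\frac{Q_k(y)}y=-2\max I_k.$$
So (6) says that $\min I_i\le\max I_j$. Exchanging $i$ and $j$, we conclude that $I_i\cap I_j\ne\emptyset$.

By (4), $c_i^Tw$ and $c_j^Tw$ have the same sign for every $w$ parallel to $G$. If they always vanish, both numerators are positive constants on $G$, and the ratios match. Otherwise there is $\kappa>0$ with $c_i^Tw=\kappa c_j^Tw$ for all such $w$. For $c_i^Tw\ne0$ we then have $\nu_j/\nu_i=N_i(z)/(\kappa N_j(z))$. Thus (4) gives the inequalities of Definition 3 on $\operatorname{ri}G$, and by continuity on $G$. □

**Remark 5** Suppose that $f$ is quasiconvex, $n\ge3$, and all numerators are positive on $P$. If $p_i>1$, then ii) makes $N_i$ constant on the relative boundary of $F_i$, and hence on $F_i$. The ratio is then a function of $D_i$ alone.

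## IV. Case of positive numerators

In this section $0<p_i\le1$ for all $i$.

By (3), a multiplier $\omega$ lying in all the intervals $I_i$ would give $R''\ge0$ whenever $R'=0$. At interior points such a multiplier usually does not exist, and the weights $r_i$ are unbounded. The next lemma finds a multiplier which misses each $I_i$ by an amount proportional to $D_i$. This compensates for the growth of $r_i$.

**Lemma 6** *Let $0<\alpha\le\beta$. There are constants $\sigma,C>0$, depending only on the $D_i$, the $p_i$, $\alpha$ and $\beta$, with the following property. Assume that $\alpha\le N_i\le\beta$ on $P$ for all $i$, and that every two ratios match. Set $\eta=\max_i\|c_i\|$. Then for every $x\in\operatorname{int}P$ and $w\in\mathbb R^n$ there is a number $\omega$ with*
$$|\omega|\le C\eta\|w\|,\qquad R''+2\omega R'\ge(\sigma-C\eta^2)\|w\|^2.\tag{7}$$

*Proof* The letter $C$ denotes constants with the stated dependence, which may change from line to line. Put $u=(u_1,\dots,u_m)$. The $D_i$ are bounded on $P$, the $d_i$ span $\mathbb R^n$, the polytope contains a ball, and $p_i\le1$. Therefore
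$$\eta\le C,\quad \|w\|\le C\|u\|,\quad |\nu_i|\le C\eta\|w\|,\quad r_i\ge1/C,\quad r_iD_i(x)\le C.\tag{8}$$

*Step 1.* For $i\ne k$, put $\delta=D_i(x)+D_k(x)$. We claim that, for a constant $C_1$,
$$\operatorname{dist}\big(I_i(x,w),I_k(x,w)\big)\le C_1\eta\,\delta\,\|u\|.\tag{9}$$
Let $G=F_i\cap F_k$. If $G$ is empty, then $\delta\ge1/C$ by compactness, and (9) follows from (8).

Suppose that $G$ is nonempty. For large $C$, the inequality $\operatorname{dist}(\cdot,G)\le C(D_i+D_k)$ holds at every vertex of $P$, because a vertex where the right side vanishes lies in $G$. The left side is convex and the right side is affine, so the inequality holds on $P$. Choose $z\in G$ with $\|x-z\|\le C\delta$.

If $F_j\supseteq G$, then $D_j(z)=0$. Hence $D_j(x)\le C\delta$ and $|d_j^Tw|=D_j(x)|u_j|\le C\delta\|u\|$. The vectors parallel to $G$ form the common kernel of these $d_j$. The orthogonal projection $\bar w$ of $w$ on that kernel therefore satisfies $\|w-\bar w\|\le C\delta\|u\|$. For $l=i,k$ we obtain
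$$|\nu_l(x,w)-\nu_l(z,\bar w)|\le\frac\eta\alpha\|w-\bar w\|+\frac{\eta^2}{\alpha^2}\|x-z\|\,\|w\|\le C\eta\delta\|u\|.$$
The endpoints of $I_l$ are fixed multiples of $\nu_l$, and by (5) the intervals $I_i(z,\bar w)$ and $I_k(z,\bar w)$ meet. This proves (9).

*Step 2.* Enlarge each $I_i$ on both sides by $C_1\eta D_i(x)\|u\|$. By (9), the enlarged intervals meet pairwise. By (8), all the $I_i$ lie in an interval $I_0=[-C\eta\|w\|,C\eta\|w\|]$. Helly's theorem on the line, applied to $I_0$ and the enlarged intervals, gives $\omega\in I_0$ with
$$\operatorname{dist}(\omega,I_i)\le C_1\eta D_i(x)\|u\|\qquad\text{for all }i.$$
The function $\phi_i$ is nonnegative on $I_i$, and it is Lipschitz on $I_0$ with constant $C\eta\|w\|$. Using $r_iD_i(x)\le C$, we get
$$r_i\phi_i(\omega)\ge-C\eta^2\|w\|\,\|u\|.\tag{10}$$

*Step 3.* By (8), the coefficients $r_ip_i(p_i+1)$ of the squares in (3) are at least some constant $2\sigma_1>0$. Replace them by $2\sigma_1$, and then apply $(s-t)^2\ge s^2/2-t^2$. Together with (10), this gives
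$$R''+2\omega R'\ge\sigma_1\|u\|^2-C\eta^2\|w\|^2-C\eta^2\|w\|\,\|u\|\ge\frac{\sigma_1}2\|u\|^2-C(\eta^2+\eta^4)\|w\|^2.$$
The first two bounds in (8) now yield (7). □

Recall that $P$ is *simple* if each vertex lies in exactly $n$ facets.

**Theorem 7** *Let $0<p_i\le1$ and $N_i>0$ on $P$ for all $i$. Assume that $P$ is simple, or $n\le3$, or all $p_i=1$. Then the following statements are equivalent:*

*i) $g+R$ is quasiconvex on $\operatorname{int}P$ for some smooth $g$;*

*ii) any two adjacent ratios match;*

*iii) $(1+\|x\|^2)^s+R$ is pseudoconvex on $\operatorname{int}P$ for all large $s$.*

*Moreover, fix the $D_i$, the $p_i$ and numbers $0<\alpha\le\beta$. There is $\eta_0>0$ such that, whenever $\alpha\le N_i\le\beta$ on $P$, $\|c_i\|\le\eta_0$ for all $i$, and $\|a\|\le\beta$, the function $a^Tx+R$ is pseudoconvex on $\operatorname{int}P$ if and only if ii) holds.*

*Proof* Clearly iii) implies i), and i) implies ii) by Theorem 4.

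Assume ii). We first check that every two ratios match. In a simple polytope, two facets which meet are adjacent. If $n\le3$, nonadjacent facets share at most one point. If all $p_i=1$, proportionality of the numerators on $G=F_i\cap F_k$ passes along a chain of adjacent facets containing $G$. So Lemma 6 applies.

Put $K=C\eta$, $q=1+\|x\|^2$, $g=q^s$ and $\xi=x^Tw$. Take $s$ so large that $s-1\ge K^2q$ on $P$. For $|\omega|\le K\|w\|$ we have
$$g''+2\omega g'\ge sq^{s-1}\big(2\|w\|^2+4K^2\xi^2-4K\|w\|\,|\xi|\big)\ge s\|w\|^2.$$
Adding (7), we obtain
$$f''+2\omega f'\ge(s+\sigma-C\eta^2)\|w\|^2.\tag{11}$$
For large $s$, Theorem 2 gives iii).

For $f=a^Tx+R$, inequality (7) gives $f''+2\omega f'\ge(\sigma-C\eta^2-2C\eta\beta)\|w\|^2$. The coefficient is positive for small $\eta$. Together with Theorem 4, this proves the last assertion. □

The next consequence of Lemma 6 holds on every polytope.

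**Corollary 8** *Let $0<p_i\le1$ and $N_i=M_i+b_iT$, with fixed affine functions $M_i$ and fixed numbers $b_i>0$. Assume that every two ratios match for all large $T$. Then, for any smooth $g$, the function $f$ is pseudoconvex on $\operatorname{int}P$ for all large $T$.*

*Proof* The numerators $b_i+M_i/T$ of $R/T$ still match. For large $T$ they lie between $\frac12\min b_i$ and $2\max b_i$ on $P$, and $\eta=O(1/T)$. The first two derivatives of $g/T$ are $O(1/T)$ on $P$. Hence Lemma 6 gives, uniformly in $x$ and $w$,
$$(f''+2\omega f')/T\ge\big(\sigma-O(1/T)\big)\|w\|^2.$$
Theorem 2 applies. □

**Remark 9** The smooth term in Theorem 7 can itself be taken to be a sum of linear ratios. For an integer $s$, the polynomial $q^s$ is a linear combination of powers of linear forms. Each power $\ell^k$ is a $C^2(P)$ limit of divided differences of $t\mapsto1/(1-t\ell)$ at $t=0$. Finally, the positivity in (11) survives perturbations of $g$ which are small in $C^2(P)$.

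## V. Case of an arbitrary polytope

We now solve the pairwise conditions globally.

### V.A. Facetwise affine functions

Let $\Psi(P)$ be the space of functions $\psi:\partial P\to\mathbb R$ which are affine on each facet. We call $\psi$ *affine* if it is the restriction of a single affine function. Affine functions $\psi_i$ which satisfy $\psi_i=\psi_j$ on $F_i\cap F_j$ for all adjacent pairs define an element of $\Psi(P)$, by the chain property recalled in Section II.

The two lemmas below are classical, and we include their short proofs. The first is the standard device for lifting cell complexes, which goes back to Voronoi (see [13]). The second is a form of the decomposability criteria of [12, 15, 16].

**Lemma 10** *Let $n\ge3$, and let real numbers $\tau_{ij}=-\tau_{ji}$ be given for all adjacent pairs. Assume that they add up to zero along the cycle of facets around each $(n-3)$-dimensional face. Then $\tau_{ij}=t_i-t_j$ for some $t_1,\dots,t_m$.*

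*Proof* The numbers are attached to the oriented edges of $P^\circ$, and their sum around each two-dimensional face is zero. The two-dimensional skeleton of a polytope is simply connected. Hence the sum along every closed path is zero. Define $t_i$ as the sum along any path from vertex $i$ to vertex $1$. □

A compact convex set $A$ is a *Minkowski summand* of $P^\circ$ if $P^\circ=A+B$ for some compact convex set $B$. The polytope $P^\circ$ is *indecomposable* if all its summands have the form $\tau P^\circ+c$ with $\tau\ge0$. We write $h_A(x)=\max_{y\in A}y^Tx$. Note that $h_{P^\circ}=1$ on $\partial P$.

**Lemma 11** *For every summand $A$ of $P^\circ$, the restriction of $h_A$ to $\partial P$ belongs to $\Psi(P)$. Conversely, for every $\psi\in\Psi(P)$ there are a summand $A$ and $\varepsilon>0$ with $2h_A=1+\varepsilon\psi$ on $\partial P$. The polytope $P^\circ$ is indecomposable if and only if every element of $\Psi(P)$ is affine.*

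*Proof* If $P^\circ=A+B$, the convex functions $h_A$ and $h_B$ add up to $1$ on each facet. So both are affine there.

Conversely, put $v_i=-d_i/d_{i0}$. Then $v_i^Tx\le1$ on $P$, with equality exactly on $F_i$. Hence we may write $\psi(x)=q_i^Tx$ on $F_i$. At a vertex $x$ of $F_i$ and for any $j$, either $v_j^Tx<1$, or $v_j^Tx=1$ and $q_j^Tx=q_i^Tx$. Therefore, for small $\varepsilon>0$,
$$(v_j\pm\varepsilon q_j)^Tx\le(v_i\pm\varepsilon q_i)^Tx\qquad\text{for all }i,j\text{ and all }x\in F_i.$$
The sets $A_\pm=\frac12\operatorname{conv}\{v_j\pm\varepsilon q_j\}$ thus satisfy $2h_{A_\pm}=1\pm\varepsilon\psi$ on $\partial P$. It follows that $A_++A_-=P^\circ$.

Finally, by homogeneity, $h_A=\tau+c^Tx$ on $\partial P$ if and only if $h_A=\tau h_{P^\circ}+c^Tx$ everywhere. Since $h_A(x)+h_A(-x)\ge0$, this forces $\tau\ge0$, and so it means that $A=\tau P^\circ+c$. The last assertion follows. □

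Both alternatives occur in every dimension $n\ge3$. If $P$ is simple, all two-dimensional faces of $P^\circ$ are triangles, and $P^\circ$ is indecomposable [15]. If all facets of $P$ are simplices, the values of $\psi$ at the vertices are arbitrary. In that case $P^\circ$ is decomposable unless $P$ is a simplex.

### V.B. The admissible numerator gradients

**Definition 12** *Let $n\ge4$. The gradients $c_1,\dots,c_m$ are nondegenerate if, for each $i$, the function $c_i^Tx$ is nonconstant on every $(n-3)$-dimensional face of $F_i$.*

This excludes finitely many proper subspaces for each $c_i$. We can now state the main theorem, which makes no assumption on the signs of the numerators.

**Theorem 13** *Let $n\ge4$. Fix a smooth function $g$, positive exponents $p_i$ and nondegenerate gradients $c_i$. The following statements are equivalent:*

*i) $f$ is quasiconvex on $\operatorname{int}P$ for some choice of the constants $c_{i0}$;*

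*ii) $f$ is pseudoconvex on $\operatorname{int}P$ for some choice of the constants $c_{i0}$;*

*iii) all $p_i\le1$, and for each adjacent pair there is $\kappa_{ij}>0$ with*
$$c_i-\kappa_{ij}c_j\in\operatorname{span}\{d_i,d_j\};\tag{12}$$

*iv) all $p_i\le1$, and there are a Minkowski summand $A$ of $P^\circ$ and numbers $b_i>0$ such that $c_i^Tx-b_ih_A(x)$ is constant on $F_i$ for every $i$.*

*When iv) holds, the constants determined by $N_i=b_i(h_A+T)$ on $F_i$ make $f$ pseudoconvex for all large $T$.*

*Proof* Clearly ii) implies i).

i) ⇒ iii). Let $G$ be the common face of an adjacent pair. It contains a face of dimension $n-3$, so $N_i$ and $N_j$ are nonconstant on $G$. Every facet is adjacent to another one. Hence part ii) of Theorem 4 shows that all exponents are at most one. By part iii) of that theorem, $N_i-\kappa_{ij}N_j$ is constant on $G$ for some $\kappa_{ij}>0$. This is (12).

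iii) ⇒ iv). Since $c_j^Tx$ is nonconstant on $F_i\cap F_j$, the number $\kappa_{ij}$ is unique. In particular $\kappa_{ji}=1/\kappa_{ij}$.

Let $H$ be a face of dimension $n-3$, and let $i_1,\dots,i_l$ index the facets around it in cyclic order. Choose $w$ parallel to $H$ with $c_{i_1}^Tw\neq0$. From (12),
$$c_{i_1}^Tw=\kappa_{i_1i_2}\kappa_{i_2i_3}\cdots\kappa_{i_li_1}\,c_{i_1}^Tw.$$
So the product equals $1$. Lemma 10, applied to $\log\kappa_{ij}$, gives numbers $b_i>0$ with $\kappa_{ij}=b_i/b_j$.

For each adjacent pair, $c_i^Tx/b_i-c_j^Tx/b_j$ now has a constant value $\tau_{ij}$ on $F_i\cap F_j$. Evaluation at a point of $H$ shows that these values add up to zero around $H$. A second application of Lemma 10 gives $\tau_{ij}=t_i-t_j$. The functions $c_i^Tx/b_i-t_i$ therefore define an element $\psi\in\Psi(P)$. Take $A$ and $\varepsilon$ from Lemma 11. Then iv) holds with $2b_i/\varepsilon$ in place of $b_i$.

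iv) ⇒ ii). Let $M_i$ be the affine function with gradient $c_i$ which equals $b_ih_A$ on $F_i$. Put $N_i=M_i+b_iT$. For large $T$ these functions are positive on $P$. For every pair $i,k$, adjacent or not, we have $N_i/b_i=h_A+T=N_k/b_k$ on $F_i\cap F_k$. So every two ratios match, and Corollary 8 applies. □

**Remark 14** Condition (12) says that $\operatorname{rank}[c_i,c_j,d_i,d_j]\le3$, with a prescribed sign in the linear relation. For rational data, both iii) and nondegeneracy can be checked in polynomial time, with $n$ and $m$ part of the input. Indeed, each face of dimension $n-2$ or $n-3$ is the intersection of two or three facets, and its affine hull can be found by linear programming.

Neither the restriction on the dimension nor nondegeneracy can be dropped from Theorem 13.

**Example 15** a) Let $n=3$ and $p_i<1$ for all $i$. Take a vector $c$ which is orthogonal to no edge of $P$, and put $N_i=c_i^Tx+T$ with all $c_i$ close to $c$. If $w$ is the direction of an edge $F_i\cap F_j$, then $\kappa_{ij}=c_i^Tw/c_j^Tw$ lies strictly between $1/(\rho_i\rho_j)$ and $\rho_i\rho_j$. Moreover $N_i/N_j\to1$ uniformly on $P$ as $T\to\infty$. So every two ratios match for large $T$, and $f$ is pseudoconvex by Corollary 8. However, iv) would force the product of the $\kappa_{ij}$ around each vertex to be $1$. This fails for almost all such gradients.

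b) Let $n\ge4$ and $f=c^Tx/D_1+\sum_{j\ge2}D_1/D_j$. The function $D_1f$ is convex, so $f$ is pseudoconvex for every $c$. The gradients $c_j=d_1$, $j\ge2$, are degenerate, and (12) fails whenever $F_j$ is adjacent to $F_1$ and $c\notin\operatorname{span}\{d_1,d_j\}$.

We can now determine the domains on which the rank condition of [6] extends to many ratios.

**Theorem 16** *Let $n\ge4$. Fix a smooth function $g$ and exponents $0<p_i\le1$. The following statements are equivalent:*

*i) $P^\circ$ is indecomposable;*

*ii) for every pseudoconvex function (1) with nondegenerate gradients, there is a vector $c$ such that $c_i\in\operatorname{span}\{c,d_i\}$ for all $i$.*

*Proof* Assume i). The summand in Theorem 13 satisfies $h_A=\tau+c^Tx$ on $\partial P$. So $(c_i-b_ic)^Tx$ is constant on $F_i$, and $c_i-b_ic$ is a multiple of $d_i$.

Assume that i) fails. By Lemma 11, there is a nonaffine $\psi\in\Psi(P)$. After adding a generic linear function, we may suppose that $\psi$ is nonconstant on every edge. Let $M_i$ be an affine extension of $\psi|_{F_i}$, and let $c_i$ be its gradient. These gradients are nondegenerate. By Corollary 8, the numerators $N_i=M_i+T$ give a pseudoconvex function for large $T$.

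Suppose that $c_i=\lambda_ic+\gamma_id_i$ for all $i$. For an adjacent pair, let $w$ be the direction of an edge of $F_i\cap F_j$. Then
$$\lambda_ic^Tw=c_i^Tw=c_j^Tw=\lambda_jc^Tw\ne0.$$
Hence all the $\lambda_i$ have a common value $\lambda$. The function $\psi-\lambda c^Tx$ is then constant on each facet, and so on $\partial P$. This contradicts the choice of $\psi$. □

When ii) fails, it may fail by the largest possible amount.

**Example 17** Let $n\ge4$ and $P=\{x:\sum_k|x_k|\le1\}$, whose polar is a cube. The function $\psi(x)=\sum_kk|x_k|$ belongs to $\Psi(P)$. By Corollary 8, for any exponents $p_e\in(0,1]$ and any vector $a$,
$$f(x)=a^Tx+\sum_{e\in\{-1,1\}^n}\frac{T+\sum_{k=1}^nk\,e_kx_k}{(1-e^Tx)^{p_e}}$$
is pseudoconvex on $\operatorname{int}P$ for large $T$. Its numerator gradients $c_e=(ke_k)_k$ are nondegenerate.

Let $W$ be a subspace such that $c_e\in W+\mathbb Re$ for all $e$. For $y,z\in W^\perp$ we have
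$$(y^Tc_e)(z^Te)-(z^Tc_e)(y^Te)=0\qquad\forall e\in\{-1,1\}^n.$$
The coefficient of $e_ke_l$, $k\neq l$, is $(k-l)(y_kz_l-y_lz_k)$, and it must vanish. So $y$ and $z$ are linearly dependent, and $\dim W\ge n-1$. No gradients can require more, since any hyperplane $W$ containing none of the $d_i$ satisfies $W+\mathbb Rd_i=\mathbb R^n$ for all $i$.

### V.C. The particular case $p_1=\dots=p_m=1$

For linear ratios with positive numerators, dimension three can be included and nondegeneracy is not needed. Let $\ell$ be affine and positive on $\operatorname{int}P$. The Charnes–Cooper transformation $x\mapsto(x,1)/\ell(x)$ of [7] turns $R$ into a convex function if and only if $\ell R$ is convex, because the transformed function is the perspective of $\ell R$.

**Theorem 18** *Let $n\ge3$ and $p_i=1$ for all $i$. Consider sums $R$ whose numerators are positive on $P$.*

*i) The function $g+R$ is pseudoconvex on $\operatorname{int}P$ for some smooth $g$ if and only if there are a positive $\psi\in\Psi(P)$ and numbers $b_i>0$ with $N_i=b_i\psi$ on $F_i$ for all $i$.*

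*ii) If $P^\circ$ is indecomposable, then $R$ is pseudoconvex on $\operatorname{int}P$ if and only if*
$$R=\gamma+\ell\sum_i\frac{b_i}{D_i},\tag{13}$$
*with $\gamma\in\mathbb R$, all $b_i>0$, and $\ell$ affine and positive on $P$. In that case $\ell R$ is convex.*

*iii) If $P^\circ$ is decomposable, there is a pseudoconvex $R$ such that $\ell R$ is nonconvex for every affine $\ell$ positive on $\operatorname{int}P$.*

*Proof* i) By Theorem 7, such a $g$ exists if and only if, for each adjacent pair, $N_i=\kappa_{ij}N_j$ on $F_i\cap F_j$ with some $\kappa_{ij}>0$. Assume this. Evaluation at a point of an $(n-3)$-dimensional face shows that the product of the $\kappa_{ij}$ around that face is $1$. Lemma 10 gives $\kappa_{ij}=b_i/b_j$, and the functions $N_i/b_i$ define $\psi$. The converse is immediate.

ii) If $R$ is pseudoconvex, then $\psi$ is the restriction of an affine function $\ell$, by Lemma 11. Each $N_i-b_i\ell$ vanishes on $F_i$, so it is a multiple of $D_i$. This gives (13). Conversely, (13) implies that $\ell R=\gamma\ell+\sum_ib_i\ell^2/D_i$ is convex, and so $R$ is pseudoconvex.

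iii) Take a nonaffine $\psi\in\Psi(P)$. By Corollary 8, for large $T$ there is a pseudoconvex $R$ with positive numerators and $N_i=\psi+T$ on $F_i$. Suppose that $\ell R$ is convex, and choose $e_i$ with $d_i^Te_i=1$. Then
$$\lim_{\varepsilon\downarrow0}\varepsilon\,(\ell R)(z+\varepsilon se_i)=\frac{\ell(z)N_i(z)}s$$
is convex on $\operatorname{ri}F_i\times(0,\infty)$. Restrict this function to the variable $s$ and to a direction $w$ parallel to $F_i$. The determinant of the resulting Hessian is
$$-\frac{(\ell'N_i-\ell N_i')^2}{s^4}.$$
It must be nonnegative, so $\ell/N_i$ is constant on $F_i$. Hence $\ell/(\psi+T)$ is constant on $\partial P$. The constant is nonzero, since $\ell\not\equiv0$. Thus $\psi$ is affine, a contradiction. □

**Example 19** Part ii) fails in the plane. Let $P$ be a triangle, so that $P^\circ$ is indecomposable. Ratios with positive numerators always match on a polygon. By Corollary 8, $(T+D_2)/D_1+T/D_2+T/D_3$ is pseudoconvex for large $T$. It is not of the form (13). Indeed, $\ell$ would be constant on $F_2\cup F_3$, and hence on $P$, whereas $T+D_2$ is nonconstant on $F_1$.

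## VI. Conclusion

We have considered sums of generalized ratios whose denominators define the facets of a polytope. For $n\ge4$ and nondegenerate gradients, pseudoconvexity can be achieved by a choice of the constant terms exactly when all exponents are at most one and adjacent ratios satisfy (12). The solutions are given by the Minkowski summands of the polar polytope. Homothetic summands give numerators with one common direction, as in the case of a single ratio. The other summands give pseudoconvex functions with no such direction.

Our results do not decide pseudoconvexity for every function (1) whose smooth term and constants are all prescribed. They do so under the last assertion of Theorem 7 and under part ii) of Theorem 18. For prescribed numerators on a nonsimple polytope, with $n\ge4$ and some exponent below one, a gap remains: Theorem 4 requires adjacent ratios to match, while Lemma 6 uses all pairs. Unbounded domains, where the behaviour at infinity must also be controlled, are not treated here.
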